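# An Exact Solution for Feature Learning under Noise in a Linear Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Ziyin (2025) solved the gradient flow of a one-hidden-layer linear network on one-dimensional data, for every width and initialization. We extend this solution to noisy training at every temperature, and to linear convolutional networks on arbitrary data of any dimension. Once time is measured by the integral of the neural tangent kernel, the predictor, the kernel, the layer norms and the layer alignment are algebraic functions of one explicit Gaussian process. Training time is recovered from that process by a single integral. With weight decay or a general convex loss, the same transformation turns the non-convex dynamics into Langevin dynamics for a convex potential. We derive the exact law of the network when it first fits the data, the exact mean time this takes, and a necessary and sufficient condition for the kernel phase under noise.

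## 1 Introduction

A network is in the kernel regime when its neural tangent kernel (NTK) stays fixed during training (Jacot et al., 2018), and it learns features when the NTK moves. Few models allow both behaviors to be followed exactly at finite width. Xu and Ziyin (2025, Theorem 1) found one: a two-layer linear network with data on a line, trained by gradient flow from any initialization. Their solution shows that features are learned by alignment, disalignment and rescaling of the layers.

They end by naming two restrictions. The data must be one-dimensional, and training must be free of noise and regularization. Noise is a real obstacle, because it destroys the conservation laws on which the solution rests. We show that these laws have an exact replacement: in a suitable clock, the formerly conserved quantities are driven by a Brownian motion that is independent of the predictor. The contributions are the following.

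- We solve the Langevin dynamics of the network for every width, initialization, pair of learning rates and temperature. No limit or expansion is involved.
- The solution covers two-layer linear convolutional networks on any dataset. The linear network of Xu and Ziyin is the case of one pixel and zero temperature.
- For any convex loss and any weight decay, we reduce the dynamics exactly to a convex problem.
- We obtain exact laws for alignment and rescaling under noise, and add temperature to the phase diagram.

Section 2 reviews earlier work. Section 3 gives the model, its solution and the consequences for feature learning. Section 4 treats the phases. All proofs are in Appendix A.

## 2 Related Work

**Linear networks.** For whitened data, gradient flow has been solved from aligned or balanced weights (Fukumizu, 1998; Saxe et al., 2014; Braun et al., 2022) and from weights whose imbalance is a multiple of the identity (Tarmoun et al., 2021; Kunin et al., 2024; Dominé et al., 2025). Recent work takes the high-dimensional limit of these solutions (Martin et al., 2026), adds regularization in special cases (Ladewig et al., 2026), and classifies the wide initializations for which the predictor obeys a closed equation (Tao, 2026). All these results concern deterministic training. The Fourier decomposition of linear convolutional networks is standard (Gunasekar et al., 2018).

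**Noisy training.** For linear networks, earlier work describes the implicit bias of stochastic gradients (Pesme et al., 2021), their stationary distribution (Ziyin et al., 2023), and training under label noise (Zhang et al., 2026). Time-dependent descriptions of Langevin training exist at infinite width (Mei et al., 2018; Avidan et al., 2023). We know of no earlier exact solution of the whole Langevin trajectory at arbitrary finite width and initialization.

**Time changes.** Our method has classical roots. At width one, our change of variables is the regularizing map of celestial mechanics (Levi-Civita, 1920; Kustaanheimo and Stiefel, 1965), which Duru and Kleinert (1979) applied to path integrals. Maps that preserve Brownian paths up to a time change were studied by Bernard et al. (1979). The identities (17), which handle larger widths, are those behind the isoparametric hypersurfaces of Ferus et al. (1981). With zero objective, the Gram matrix below is a $2\times2$ Wishart process (Bru, 1991), and we claim no novelty for that case. The new step is to use this structure to solve the training dynamics.

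## 3 An Exactly Solvable Noisy Model

### 3.1 Problem Setting and Solution

Let $\mathcal G$ be a finite abelian group with $n$ elements, such as a periodic grid of pixels, and let $*$ be convolution on $\mathbb R^{\mathcal G}$. The network has $d$ hidden channels, filters $u_i,w_i\in\mathbb R^{\mathcal G}$ and output scale $\gamma>0$:
$$F(x)=\gamma\sum_{i=1}^d u_i*w_i*x,\qquad L=\mathbb E\|F(x)-y\|^2 .$$
The average runs over an arbitrary training set of pairs $x,y\in\mathbb R^{\mathcal G}$. Training follows Langevin dynamics with learning rates $\eta_u,\eta_w>0$, temperature $T\ge0$ and independent standard Brownian motions $B_u,B_w$:
$$du=-\eta_u\nabla_uL\,dt+\sqrt{2\eta_uT}\,dB_u,\qquad dw=-\eta_w\nabla_wL\,dt+\sqrt{2\eta_wT}\,dB_w. \tag{1}$$

For $n=1$ this is the fully connected network with data on a line. There $w_i$ is the component of the $i$-th input weight along the line. The other components receive no gradient and perform independent Brownian motions.

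For a character $\chi$ of $\mathcal G$, write $\hat x=n^{-1/2}\sum_g x(g)\overline{\chi(g)}$. Put $\mathbb F=\mathbb R$ and $k=1$ if $\chi$ is real, and $\mathbb F=\mathbb C$ and $k=2$ otherwise. Complex spaces carry their real Euclidean structure.

**Proposition 1.** *Take one character from each set $\{\chi,\bar\chi\}$, and define*
$$a=\sqrt{k/\eta_u}\,(\overline{\hat u_i})_{i\le d},\qquad b=\sqrt{k/\eta_w}\,(\hat w_i)_{i\le d},\qquad f=a^\dagger b,\qquad c=\gamma n\sqrt{\eta_u\eta_w}.$$
*Then $\widehat{F(x)}=(c/k)f\hat x$. The blocks $\theta=(a,b)\in\mathbb F^d\times\mathbb F^d$ of different characters evolve independently by*
$$d\theta=-\nabla\mathcal E(\theta)\,dt+\sqrt{2T}\,dB, \tag{2}$$
*where*
$$\mathcal E=\frac s2|f-f_*|^2,\qquad s=\frac{2c^2}{k}\,\mathbb E|\hat x|^2,\qquad f_*=\frac{k\,\mathbb E[\hat y\,\overline{\hat x}]}{c\,\mathbb E|\hat x|^2}.$$
*If $s=0$, set $f_*=0$.*

It therefore suffices to solve one block. We treat the more general objective
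$$\mathcal E(\theta)=\ell(f)+\frac\kappa2|\theta|^2+\frac\mu4\|aa^\dagger-bb^\dagger\|_F^2, \tag{3}$$
where $\ell$ is convex and $C^2$, $\kappa\ge0$ is weight decay, and $\mu\ge0$ weights the balancing penalty of Tu et al. (2016). "Square loss" means $\ell=\frac s2|f-f_*|^2$.

Define
$$\delta=\tfrac12(|a|^2-|b|^2),\qquad V=|a|^2|b|^2-|f|^2,\qquad K=|a|^2+|b|^2 .$$
The block contributes $K$ times a fixed kernel to the NTK. The layer norms and the alignment $\zeta=f/(|a||b|)$ are
$$|a|^2=\tfrac K2+\delta,\qquad |b|^2=\tfrac K2-\delta,\qquad \zeta=\frac{f}{\sqrt{|f|^2+V}}. \tag{4}$$
Thus $(f,\delta,V,K)$ determines the Gram matrix of $a,b$, and hence the block up to an isometry of the hidden space $\mathbb F^d$. A subscript $0$ marks initial values. We put $r_0=f_0-f_*$ and $h_0^2=\delta_0^2+V_0$.

**Theorem 1.** *Let the width $d\ge1$ and the initialization $\theta_0$ be arbitrary. In parts 1–3, let $T>0$.*

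**1. (Analytic Reduction to Convex Dynamics)** *For $X=(X_f,X_\delta,X_\perp)\in\mathbb F\times\mathbb R\times\mathbb F^{d-1}$, define the convex potential*
$$\Phi(X)=\ell(X_f)+\kappa|X|+\mu X_\delta^2+\tfrac\mu2|X_\perp|^2 .$$
*With $W$ a standard Brownian motion and $\nabla|X|=0$ at the origin, let $X$ solve*
$$dX=-\nabla\Phi(X)\,d\tau+\sqrt{2T}\,dW,\qquad X_f(0)=f_0,\quad X_\delta(0)=\delta_0,\quad |X_\perp(0)|^2=V_0. \tag{5}$$
*Almost surely,*
$$t(\tau)=\int_0^\tau\frac{d\sigma}{2|X(\sigma)|} \tag{6}$$
*is an increasing bijection of $[0,\infty)$. If $\tau(t)$ is its inverse, then, as processes in $t$,*
$$\Big(f,\ \delta,\ V,\ K,\ \int_0^tK\Big)\ \overset{\rm law}{=}\ \big(X_f,\ X_\delta,\ |X_\perp|^2,\ 2|X|,\ \tau\big)\Big|_{\tau=\tau(t)}. \tag{7}$$

**2. (Exact Solution)** *For the square loss with $\kappa=0$, the process $X$ is Gaussian:*
$$X(\tau)=X_*+e^{-\Lambda\tau}\big(X(0)-X_*\big)+\sqrt{2T}\int_0^\tau e^{-\Lambda(\tau-\sigma)}\,dW(\sigma). \tag{8}$$
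*Here $X_*=(f_*,0,0)$, and $\Lambda$ multiplies the three components by $s$, $2\mu$ and $\mu$. In particular, for the dynamics (1), $X_f$ is an Ornstein–Uhlenbeck process and $(X_\delta,X_\perp)$ is an independent Brownian motion.*

**3. (Individual Weights)** *Let $\mathbb F=\mathbb R$, $\mu=0$, $p=(a+b)/\sqrt2$ and $q=(a-b)/\sqrt2$. If $d\ge2$ and $p_0,q_0\ne0$, then, jointly in law with $(f,K)$,*
$$p(t)=\sqrt{\tfrac K2+f}\;\,\omega_p\Big(\int_0^t\frac{2T\,dt'}{K/2+f}\Big),\qquad q(t)=\sqrt{\tfrac K2-f}\;\,\omega_q\Big(\int_0^t\frac{2T\,dt'}{K/2-f}\Big). \tag{9}$$
*Here $\omega_p,\omega_q$ are standard Brownian motions on the unit sphere, started at $p_0/|p_0|$ and $q_0/|q_0|$, independent of each other and of $(f,K)$. If $d=1$ and $\theta_0\neq0$, then $a+ib$ is the continuous square root of $2(\delta+if)$ that starts at $a_0+ib_0$. For the remaining initializations, the law is the weak limit of these laws.*

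**4. (Zero Temperature)** *Let $T=\kappa=\mu=0$ and $\theta_0\ne0$, with the square loss and $s>0$. Then $\delta$ and $V$ are constant, and $f(t)=f_*+r_0/z(t)$, where*
$$z(t)=\cosh(2sR_\infty t)+\frac{K_0}{2R_\infty}\sinh(2sR_\infty t)+\frac{\operatorname{Re}(\bar f_*r_0)}{R_\infty^2}\big(\cosh(2sR_\infty t)-1\big) \tag{10}$$
*and $R_\infty=\sqrt{|f_*|^2+h_0^2}$. If $R_\infty=0$, then $z=1+sK_0t$.*

**Remark.** At $n=1$ and $T=0$, the directions in (9) are frozen, and (9)–(10) give the linear-network solution of Xu and Ziyin. The rate $2sR_\infty$ is their $4/t_c$. For $T>0$, equations (6)–(8) express the trajectory through a Brownian path with no differential equation left to solve. They do not give an elementary density at a fixed time $t$, because the clock depends on the path.

The clock $\tau$ is the accumulated NTK. In this clock, the predictor learns exactly as a single-layer linear model would. The hidden layer acts only through the speed of the clock, and the width enters only as the dimension of $X_\perp$. The saddle at $\theta=0$ does not make $\Phi$ non-convex; it appears as the point where the clock stalls.

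From here on, $\kappa=\mu=0$. Unless stated otherwise, the loss is the square loss with $s>0$.

### 3.2 Alignment and Disalignment under Noise

Gradient flow maps each initialization to one trained network. The noisy counterpart of this map is the law of the network at the first time $t_{\rm fit}$ at which $f=f_*$.

**Corollary 1.** *Let $\mathbb F=\mathbb R$, $T>0$ and $r_0\ne0$. Then $t_{\rm fit}$ is almost surely finite. At that time, $(f,\delta,V,K)$ is given by (7) with $X_f=f_*$ and*
$$(X_\delta,X_\perp)=(\delta_0,X_\perp(0))+\sqrt{\frac Ts\log\Big(1+\frac{s\,r_0^2}{T\xi^2}\Big)}\ \Xi, \tag{11}$$
*where $\xi\sim\mathcal N(0,1)$ and $\Xi\sim\mathcal N(0,I_d)$ are independent. Moreover,*
$$\mathbb E\,t_{\rm fit}=\frac1{2\sqrt\pi}\int_0^\infty\!\!\int_0^\infty\!\!\int_I\big(\varphi^+_\tau(x)-\varphi^-_\tau(x)\big)\,\frac{\exp\big(-vx^2-\frac{v h_0^2}{1+4T\tau v}\big)}{\sqrt v\,(1+4T\tau v)^{d/2}}\,dx\,dv\,d\tau. \tag{12}$$
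*Here $I$ is the half-line from $f_*$ that contains $f_0$, and $\varphi^\pm_\tau$ is the normal density with mean $f_*\pm r_0e^{-s\tau}$ and variance $\frac Ts(1-e^{-2s\tau})$.*

Together with (4), formula (11) gives the joint law of the trained alignment and layer norms. Both formulas also hold for a start exactly at the saddle, where gradient flow never moves.

At a given output, the layers are better aligned when $V$ is smaller. Noise sometimes lowers $V$, and the chance that it does is independent of both the temperature and the data. Write $\nu=k(d-1)$.

**Corollary 2.** *Let $\ell$ be any convex $C^2$ loss, $T>0$, $V_0>0$ and $0<\lambda<1$. Then*
$$\mathbb P\big(V(t)\le\lambda V_0\text{ for some }t\big)=\begin{cases}1,&\nu\le2,\\ \lambda^{(\nu-2)/2},&\nu>2.\end{cases} \tag{13}$$

A real block of width two or three therefore almost surely reaches arbitrarily small $V$. For wide networks, even halving $V$ is exponentially unlikely.

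### 3.3 Rescaling under Noise

Under gradient flow, the norms settle as the loss converges. Under noise they keep growing, at a random rate.

**Corollary 3.** *Let $d\ge2$ and $T>0$. From every initialization, as $t\to\infty$,*
$$\frac{K(t)}{2Tt}\to\chi^2_{2k(d-1)}\ \text{ in law},\qquad \zeta(t)\to0\ \text{ in probability}. \tag{14}$$

Freely diffusing weights would give $\chi^2_{2kd}$. Fitting the data thus removes the degrees of freedom of exactly one hidden unit. Whichever mechanism dominates early in training, unregularized Langevin dynamics ends in disalignment and growth.

## 4 Phase Diagrams

Consider a sequence of blocks with $K_0>0$, along which the width, the data, the initialization and $T\ge0$ may all vary. By (8), the mean error falls by a factor $e$ while $s\tau$ runs from $0$ to $1$.

**Definition 1.** The sequence is in the *kernel phase* if $\sup\{|K(t)/K_0-1|:\ s\int_0^tK\le1\}\to0$ in probability.

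**Theorem 2.** *The sequence is in the kernel phase if and only if*
$$\frac{|f_0-f_*|^2+dT/s}{K_0^2}\to0. \tag{15}$$

Take $n=1$, and suppose that $\mathbb Ex^2$, the initial NTK scale $c^2K_0$ and the initial error $c|r_0|$ are all $\Theta(1)$. Then (15) becomes
$$\gamma^2\eta_u\eta_w\,(1+dT)\to0 .$$
At $T=0$ this is the boundary found by Xu and Ziyin. Temperature moves the boundary once $T\gg1/d$.

### 4.1 Infinite-Width Models

The crossover $T\asymp1/d$ is the scaling of mean-field Langevin dynamics, which we can now integrate.

**Corollary 4.** *Let $d\to\infty$ and $2kdT\to\vartheta\in(0,\infty)$, with $s$, $f_*$, $f_0$ and $K_0>0$ fixed. Then $f(t)\to f_*+r_0e^{-s\bar\tau(t)}$ in probability, locally uniformly in $t$, where*
$$t=\int_0^{\bar\tau(t)}\frac{d\sigma}{2\sqrt{|f_*+r_0e^{-s\sigma}|^2+h_0^2+\vartheta\sigma}}. \tag{16}$$
*With $C^2=\max(|f_0|,|f_*|)^2+h_0^2$, we have $\vartheta t^2\le\bar\tau(t)\le\vartheta t^2+2Ct$.*

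The first term under the square root is the contribution of feature learning, and the second is that of the initial kernel. The third has no deterministic counterpart: noise inflates the kernel, and the limiting error decays as $e^{-s\vartheta t^2+O(t)}$.

## 5 Conclusion

A two-layer linear network remains exactly solvable under Langevin noise, at every width and from every initialization. In its convolutional form it is solvable on any dataset.

Several limits remain. With weight decay or a non-quadratic loss we obtain a convex reduction, not a Gaussian formula. Complex blocks are determined up to a unitary transformation of the hidden space. We do not treat minibatch noise, or the nonlinear power activations for which Xu and Ziyin give a one-dimensional reduction. For fully connected networks on data of higher rank, the gradients of the predictor's coordinates are not orthogonal in general, and our single clock does not apply.

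## Appendix A. Theoretical Details

We use Itô's formula, Girsanov's theorem and the following standard facts (Revuz and Yor, 1999; Itô and McKean, 1965).

- **(F1)** Suppose continuous local martingales $M_i$ start at zero and satisfy $\langle M_i,M_j\rangle=\mathbf 1_{i=j}A$, with $A$ strictly increasing and unbounded. Then $M\circ A^{-1}$ is a standard Brownian motion.
- **(F2)** For $m\ge0$, the equation $dY=m\,dt+2\sqrt Y\,d\beta$, with $\beta$ a Brownian motion, has a pathwise unique nonnegative solution. If $Y(0)=0$ and $m>0$, then $Y(1)\sim\chi^2_m$.
- **(F3)** A standard Brownian motion $\beta$ in $\mathbb R^d$, $d\ge2$, started away from zero, never hits zero. It equals $|\beta(t)|\,\omega(\int_0^t|\beta|^{-2})$, where $\omega$ is a spherical Brownian motion independent of $|\beta|$.

### A.1 Proof of Proposition 1

In the variables $(u/\sqrt{\eta_u},w/\sqrt{\eta_w})$, equation (1) is Langevin dynamics for $L$ with unit learning rates. By Parseval's identity, the map from these variables to the collection of blocks is a real-linear bijective isometry. It therefore preserves gradients and standard Brownian motion.

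The convolution theorem gives $\widehat{F(x)}=\gamma n\sum_i\hat u_i\hat w_i\hat x=(c/k)f\hat x$. Summing over the chosen characters,
$$L=\sum_\chi k\,\mathbb E\big|(c/k)f\hat x-\hat y\big|^2=\sum_\chi\frac s2|f-f_*|^2+\text{const}.$$
Each summand involves only one block, so the blocks evolve independently. ∎

### A.2 Proof of Theorem 1

**Step 1: algebraic identities.** Regard $\theta$ as a vector in $\mathbb R^N$, with $N=2kd$. Put $g=(f,\delta)\in\mathbb R^{k+1}$ and $R=K/2$. Direct expansion gives
$$R^2=|g|^2+V,\qquad \|aa^\dagger-bb^\dagger\|_F^2=4\delta^2+2V .$$
Hence $\mathcal E=\ell(f)+\kappa R+\mu\delta^2+\frac\mu2V$.

The coordinates $\operatorname{Re}f$, $\operatorname{Im}f$ and $\delta$ of $g$ are $g_i=\frac12\theta\cdot S_i\theta$, where
$$S_1(a,b)=(b,a),\qquad S_2(a,b)=(-ib,ia),\qquad S_3(a,b)=(a,-b).$$
We omit $S_2$ when $\mathbb F=\mathbb R$. These maps are symmetric and traceless, square to the identity, and anticommute. So the vectors $\nabla g_i=S_i\theta$ are orthogonal with squared length $K$, and
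$$\nabla V=K\theta-2\sum_ig_i\nabla g_i .$$
Euler's identity gives $\theta\cdot\nabla g_i=2g_i$ and $\theta\cdot\nabla V=4V$. Therefore
$$\nabla V\cdot\nabla g_j=2Kg_j-2Kg_j=0,\qquad |\nabla V|^2=K\,\theta\cdot\nabla V=4KV .$$
Also $\Delta R^2=(N+2)K$ and $\Delta|g|^2=2(k+1)K$. With $\nu=k(d-1)$, we have shown
$$\nabla g_i\cdot\nabla g_j=K\mathbf 1_{i=j},\quad \Delta g_i=0,\quad \nabla V\cdot\nabla g_i=0,\quad |\nabla V|^2=4KV,\quad \Delta V=2\nu K. \tag{17}$$

**Step 2: no explosion.** Put
$$J=\tfrac12\theta\cdot\nabla\mathcal E=f\cdot\nabla\ell(f)+\kappa R+2\mu\delta^2+\mu V .$$
Convexity gives $f\cdot\nabla\ell(f)\ge f\cdot\nabla\ell(0)$. Since $|f|\le R$, it follows that $J\ge-|\nabla\ell(0)|R$. By Itô's formula,
$$dR=(TN-2J)\,dt+\sqrt{2T}\,\theta\cdot dB. \tag{18}$$
The drift is at most a constant times $1+R$, so (2) has a unique global solution.

By Girsanov's theorem, localized at exit times from balls, the law of $\theta$ on $[0,t]$ has density
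$$\exp\Big\{\frac{\mathcal E(\theta_0)-\mathcal E(\theta(t))}{2T}+\int_0^t\Big(\frac{\Delta\mathcal E}2-\frac{|\nabla\mathcal E|^2}{4T}\Big)dt'\Big\} \tag{19}$$
with respect to the law of $\theta_0+\sqrt{2T}B$. In particular, $\theta(t)$ has a density for $t>0$. So almost surely $K>0$ for almost every $t$. The same holds for $V$ when $d\ge2$, because $V$ is then a nonzero polynomial.

Equation (5) has locally bounded drift, and $X\cdot\nabla\Phi\ge-|\nabla\ell(0)||X|$. The same localization shows that it has a global weak solution.

**Step 3: the clock is unbounded.** Let $A(t)=\int_0^tK$. By Step 2 it is strictly increasing. From (18), the drift of $R^2$ is
$$K\big(T(N+2)-2J\big)\le C_1K(1+R^2)$$
for some constant $C_1$. Hence $e^{-C_1A}(1+R^2)$ is a nonnegative local supermartingale, and its paths are almost surely bounded.

Consider the event $A(\infty)<\infty$. On it $R$ is bounded, so $|J|\le C_2R$ for a random constant $C_2$, and $\int_0^\infty|J|<\infty$. The martingale in (18) has bracket $2TA$, so it converges. Then (18) gives $R(t)=TNt+O(1)$, which contradicts the boundedness of $R$. Thus $A(\infty)=\infty$ almost surely.

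**Step 4: the time change.** Let $d\ge2$. For $d=1$ we have $V\equiv0$, and the argument is the same with $V$ omitted. Define
$$M_i=\int\nabla g_i\cdot dB,\qquad M_0=\int\mathbf 1_{V>0}\frac{\nabla V}{2\sqrt V}\cdot dB .$$
By (17) and Step 2, these local martingales are orthogonal, and each has bracket $A$. By (F1), the processes $\beta_i=M_i\circ A^{-1}$ are independent Brownian motions.

Itô's formula and (17) give
$$\begin{aligned}
dg&=-\big[K\nabla_g(\ell+\mu\delta^2)+2\kappa g\big]dt+\sqrt{2T}\,dM,\\
dV&=\big[2T\nu K-2\mu KV-4\kappa V\big]dt+2\sqrt{2TV}\,dM_0 .
\end{aligned}$$
View $\Phi$ as a function of $(X_f,X_\delta)$ and $\rho=|X_\perp|$, and evaluate its derivatives at $(g,\sqrt V)$. Since $K=2\sqrt{|g|^2+V}$, in the time $\tau=A(t)$ the equations become
$$dg=-\nabla_g\Phi\,d\tau+\sqrt{2T}\,d\beta,\qquad dV=2T\nu\,d\tau+2\sqrt V\big(-\partial_\rho\Phi\,d\tau+\sqrt{2T}\,d\beta_0\big). \tag{20}$$
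Because $X_\perp$ has real dimension $\nu$, Itô's formula applied to (5) shows that $(X_f,X_\delta,|X_\perp|^2)$ also solves (20).

**Step 5: uniqueness in law.** For $\Phi=0$, system (20) is pathwise unique by (F2). For general $\Phi$, stop a solution at time $m$, or earlier if $|g|^2+V$ reaches $m$. Until then, $(\nabla_g\Phi,\partial_\rho\Phi)$ is bounded.

Girsanov's theorem absorbs this vector into $(\beta,\beta_0)$ and turns the stopped process into a solution of the system with $\Phi=0$. The density of the original measure is a fixed functional of that solution and its driving Brownian motion. So the law of the stopped process is determined. Letting $m\to\infty$ gives uniqueness in law for (20).

It follows that $(f,\delta,V)\circ A^{-1}$ has the law of $(X_f,X_\delta,|X_\perp|^2)$. Since $K>0$ almost everywhere,
$$A^{-1}(\tau)=\int_0^\tau\frac{d\sigma}{K(A^{-1}(\sigma))}.$$
This is the functional (6) of the time-changed path, and it is an increasing bijection by Step 3. Part 1 follows.

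For the square loss with $\kappa=0$, we have $\nabla\Phi=\Lambda(X-X_*)$. Equation (5) is then linear, and (8) is its solution. This proves part 2.

**Step 6: the weights.** For a real block, $|p|^2=K/2+f$ and $|q|^2=K/2-f$. If $\mu=0$, then $\mathcal E$ is invariant under separate orthogonal transformations of $p$ and $q$. So are $\Delta\mathcal E$ and $|\nabla\mathcal E|^2$. The density (19) is therefore a functional of the paths of $|p|$ and $|q|$ alone.

Under the reference measure, $p$ and $q$ are independent Brownian motions with variance rate $2T$, and (F3) gives (9). Reweighting by a functional of the radii leaves the conditional law of the directions unchanged. Hence (9) holds for (2) on every finite interval.

For $d=1$ we have $(a+ib)^2=2(\delta+if)$. By (19) and (F3), the path never meets the origin, so the continuous square root is determined by its initial value. Finally, the solution of (2) depends continuously in probability on $\theta_0$, because the drift is locally Lipschitz and there is no explosion. This proves part 3.

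**Step 7: zero temperature.** The origin is a fixed point, so $K(t)>0$ for all $t$. By (17), $\delta$ and $V$ are constant and $\dot f=-sK(f-f_*)$. Thus $f=f_*+r_0/z$ with $z=e^{sA}$. Using $K^2=4(|f|^2+h_0^2)$, we get
$$\dot z^2=s^2z^2K^2=4s^2\big(R_\infty^2z^2+2\operatorname{Re}(\bar f_*r_0)z+|r_0|^2\big).$$
Since $\dot z>0$, differentiation gives
$$\ddot z=4s^2\big(R_\infty^2z+\operatorname{Re}(\bar f_*r_0)\big),\qquad z(0)=1,\qquad \dot z(0)=sK_0 .$$
Solving this linear equation proves part 4. For a real block, $\dot p=-s(f-f_*)p$ and $\dot q=s(f-f_*)q$, so the directions are frozen, as stated in the Remark. ∎

### A.3 Proofs of Corollaries 1–3

Write $Y=(X_\delta,X_\perp)\in\mathbb R^{\nu+1}$. Since $\kappa=\mu=0$, equation (5) gives $Y=Y(0)+\sqrt{2T}\,W'$, where $W'$ is a standard Brownian motion independent of $X_f$ and $|Y(0)|=h_0$.

**Corollary 1.** By (8), there is a standard Brownian motion $\beta$ such that
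$$X_f(\tau)-f_*=e^{-s\tau}\Big(r_0+\beta\big(\tfrac Ts(e^{2s\tau}-1)\big)\Big).$$
The time at which $\beta$ first hits $-r_0$ has the law of $r_0^2/\xi^2$. So $X_f$ first equals $f_*$ at
$$\tau_{\rm fit}=\frac1{2s}\log\Big(1+\frac{sr_0^2}{T\xi^2}\Big),$$
and $t_{\rm fit}=t(\tau_{\rm fit})$ is finite. Since $Y$ is independent of $\tau_{\rm fit}$, formula (11) follows.

By the reflection principle, the density of $X_f(\tau)$ on the event $\tau<\tau_{\rm fit}$ is $\varphi_\tau^+-\varphi^-_\tau$ on $I$. Equation (6) therefore gives
$$\mathbb E\,t_{\rm fit}=\frac12\int_0^\infty\!\!\int_I(\varphi^+_\tau-\varphi^-_\tau)(x)\;\mathbb E\big(x^2+|Y(\tau)|^2\big)^{-1/2}dx\,d\tau .$$
Insert $\alpha^{-1/2}=\pi^{-1/2}\int_0^\infty v^{-1/2}e^{-v\alpha}dv$ and the Gaussian integral
$$\mathbb E\,e^{-v|Y(\tau)|^2}=(1+4T\tau v)^{-d/2}\exp\Big(-\frac{vh_0^2}{1+4T\tau v}\Big).$$
All integrands are nonnegative, so Tonelli's theorem gives (12). ∎

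**Corollary 2.** The clock is a bijection. The probability in (13) is thus the probability that the $\nu$-dimensional Brownian motion $X_\perp$ ever enters the ball of radius $\sqrt\lambda\,|X_\perp(0)|$ about the origin. This equals $1$ for $\nu\le2$ and $(\sqrt\lambda)^{\nu-2}$ otherwise. ∎

**Corollary 3.** Put $X^m(\tau)=X(m^2\tau)/m$, and let $m\to\infty$. The clock (6) of $X^m$ is $t^m(\tau)=t(m^2\tau)/m$. By Brownian scaling, we may realize $Y^m=Y(0)/m+\sqrt{2T}\,W'$ with the same $W'$ for all $m$.

The maxima of $|X_f|$ over unit intervals have uniformly Gaussian tails, so a union bound gives $X_f^m\to0$. Hence $X^m\to X^\infty=(0,\sqrt{2T}\,W')$, locally uniformly in probability.

The clocks converge too. Since $\nu+1\ge2$, the path $|W'|$ is bounded below on each compact interval away from $\tau=0$. Near zero, Anderson's inequality gives
$$\mathbb E|x+W'(\sigma)|^{-1}\le\mathbb E|W'(\sigma)|^{-1}=O(\sigma^{-1/2})$$
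for every $x$. So $\mathbb E\,t^m(\varepsilon)=O(\sqrt\varepsilon)$ uniformly in $m\le\infty$, and $t^m\to t^\infty$ locally uniformly in probability.

The limit $t^\infty$ is continuous and strictly increasing. It is unbounded, because $t^\infty(\tau)$ has the law of $\sqrt\tau\,t^\infty(1)$. The inverse clocks therefore converge, and
$$X(\tau(m))/m\to X^\infty(\tau^\infty(1))\quad\text{in law}.$$

The radius $\varrho=|X^\infty|$ satisfies $d\varrho=(T\nu/\varrho)\,d\tau+\sqrt{2T}\,d\beta$. With $d\tau=2\varrho\,dt$, this becomes
$$d\varrho=2T\nu\,dt+2\sqrt{T\varrho}\,d\beta' .$$
By (F2), $\varrho/T\sim\chi^2_{2\nu}$ at $t=1$. Since $K=2|X|$, this proves the first limit in (14).

The limiting vector has zero $f$-component, and its $Y$-component is nonzero with a rotation-invariant law. Its $\perp$-component is thus almost surely nonzero, and (4) gives $\zeta\to0$. ∎

### A.4 Proofs of Theorem 2 and Corollary 4

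**Theorem 2.** By (7), the kernel phase means that
$$\sup_{s\tau\le1}\Big|\frac{|X(\tau)|}{|X(0)|}-1\Big|\to0\quad\text{in probability}.$$
By Step 7, this equivalence also holds for terms of the sequence with $T=0$. Indeed, the path (8) is then followed until it reaches the origin, and if that happens by $s\tau=1$, both suprema are at least $1$.

*Sufficiency.* Integration by parts bounds the stochastic integral in (8) by $2\sup_{\sigma\le\tau}|W(\sigma)|$. Doob's inequality then gives
$$\mathbb E\sup_{s\tau\le1}|X(\tau)-X(0)|^2\le C_3\big(|r_0|^2+dT/s\big)$$
with an absolute constant $C_3$. Since $|X(0)|=K_0/2$, condition (15) implies the kernel phase.

*Necessity.* Fix $\sigma\in[0,1]$ and put $H_\sigma=|X(\sigma/s)|^2/|X(0)|^2-1$. This is a polynomial of degree at most two in a Gaussian vector. Hypercontractivity (Janson, 1997) gives $\mathbb EH_\sigma^4\le81(\mathbb EH_\sigma^2)^2$ in every dimension. By the Paley–Zygmund inequality,
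$$\mathbb P\big(H_\sigma^2\ge\tfrac12\mathbb EH_\sigma^2\big)\ge\tfrac1{324}.$$
In the kernel phase, $H_\sigma\to0$ in probability. Hence $\mathbb EH_\sigma^2\to0$, and so $\mathbb EH_\sigma\to0$.

With $v=1-e^{-\sigma}$, formula (8) gives
$$\frac{K_0^2}4\,\mathbb EH_\sigma=2\Big(\frac{kT}s-\operatorname{Re}(\bar f_0r_0)\Big)v+\Big(|r_0|^2-\frac{kT}s\Big)v^2+\frac{2(\nu+1)T}s\,\sigma .$$
The functions $v$, $v^2$ and $\sigma$ are linearly independent on $[0,1]$, so each coefficient is $o(K_0^2)$. Since $\nu+1\ge d$, the last coefficient gives $dT/s=o(K_0^2)$. The middle one then gives $|r_0|^2=o(K_0^2)$. ∎

**Corollary 4.** Since $T\to0$, formula (8) gives $X_f\to f_*+r_0e^{-s\tau}$. The process $|Y|^2-h_0^2-2T(\nu+1)\tau$ is a martingale whose expected bracket $8T\int_0^\tau\mathbb E|Y|^2$ tends to zero. By Doob's inequality,
$$|X(\tau)|^2\to\bar R(\tau)^2:=|f_*+r_0e^{-s\tau}|^2+h_0^2+\vartheta\tau,$$
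locally uniformly in probability.

The function $\bar R$ is continuous and positive on $[0,\infty)$, and $\vartheta\tau\le\bar R^2\le C^2+\vartheta\tau$. So the clocks (6) converge to the strictly increasing, unbounded clock (16), and their inverses converge as well. This proves the limit. Substituting the two bounds on $\bar R$ into (16) and integrating gives the bounds on $\bar\tau$. ∎
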